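\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\supp}{{\rm supp}}
\newcommand{\est}{\varepsilon_{\rm est}}
\newcommand{\sel}{\varepsilon_{\rm sel}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\begin{document}

\title{DG-IDENT: Identifying Differential Equations\\ with Varying Coefficients at the Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
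The recovery theorem of Kang, Liao and Liu for identifying a partial differential equation (PDE) by Lasso requires constant coefficients and an incoherent dictionary. At a fixed noise level, its error bound diverges as the grid is refined.

We remove these three restrictions and keep the three conclusions: no false terms, an error bound, and exact support recovery. Our theorem concerns a Debiased Group Lasso (DG-IDENT) applied to one noisy trajectory, and it replaces incoherence by linear independence. Consider $N$ observations of an equation of order $m$ in $d$ space dimensions, with coefficients of smoothness $\beta$. Under an explicit condition on the smoothness of the solution, the coefficients are recovered with error of order $N^{-\beta/(2\beta+2m+d)}$. A term is identified once the norm of its coefficient exceeds the smaller order $N^{-2\beta/(4\beta+4m+d)}$. We prove that no method can improve either rate. The order $m$ need not be known. Not knowing $\beta$ costs a constant factor for the coefficients and a power of $\log\log N$ for the support, and this power is also optimal.
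\end{abstract}

\section{Introduction}

Many processes take place in heterogeneous media, and the equations describing them have coefficients that change from place to place. To identify such an equation from data, one has to decide which terms are present and estimate a function for each of them. We ask how weak a term can be and still be found, and how accurately its coefficient can be recovered.

Suppose that $N$ noisy samples of one solution $u$ are available on a space-time grid. Given a dictionary of features $f_1,\dots,f_J$, such as $1$, $u$, $uu_x$ and $u_{xx}^2$, the goal is to find the coefficients, most of which vanish, in
\begin{equation}\label{E:pde}
u_t=\sum_{j=1}^J a_j(x)f_j[u].
\end{equation}

Sparse regression was applied to the discovery of differential equations in \cite{BPK,Sch}. In \cite{KLL}, Kang, Liao and Liu introduced IDENT and proved a recovery theorem for its Lasso step \cite[Theorem 1]{KLL}. The theorem treats constant coefficients with at most $K$ active terms, under a bound on the mutual coherence $\mu$ of the feature matrix that implies $(2K-1)\mu<1$. It states that Lasso selects no false term, that the coefficient error is controlled by a residual level $\varepsilon$, and that the support is exact when every active term exceeds the error bound. For an equation of order $m$ and interpolation of degree $p$, their residual level is
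\begin{equation}\label{E:old}
\varepsilon=O\Big(\Delta t+\Delta x^{p+1-m}+\frac{\zeta+\sigma}{\Delta t}+\frac{\zeta+\sigma}{\Delta x^m}\Big),
\end{equation}
where $\zeta$ is the error of data generation and $\sigma$ is the noise level. They also proposed group Lasso \cite{YL} with Base Element Expansion (BEE) for varying coefficients, and studied it numerically.

Later recovery theorems allow a fixed noise level, still with finitely many parameters. In \cite{HSHKM}, He et al.\ proved signed support recovery after local polynomial smoothing, under an incoherence condition. In \cite{MB}, Messenger and Bortz proved consistency of weak-form identification for full-rank dictionaries with features of the form $\partial^\alpha f(u)$. In \cite{AM}, Atchad\'e and Mukherjee estimated a finite-dimensional PDE parameter at the rate $N^{-1/2}$ by debiasing a neural network fit.

Algorithms for varying coefficients were developed in \cite{RABK,GP,WG}; see \cite{Review} for a survey. The greedy solver used in \cite{GP,WG} has guarantees under a block restricted isometry condition on the discretized system \cite[Remark 3.1]{WG}. When the form of the equation is known and one coefficient function is unknown, optimal estimation rates are available in several models \cite{NGW,KSV}. In particular, Koers, Szab\'o and van der Vaart \cite{KSV} obtained adaptive rates by reduction to a linear inverse problem. For linear inverse problems with a known operator, Ingster, Sapatinas and Suslina \cite{ISS} determined the smallest detectable signal. The exponents in this paper are the classical ones for a linear problem with degree of ill-posedness $m$. In \eqref{E:pde}, however, the operator is nonlinear and unknown, and every feature has to be computed from the noisy data. To our knowledge, the optimal rates for this problem were not known.

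We show that one linearized correction separates \eqref{E:pde} into $J$ linear problems, one for each coefficient, up to a second-order remainder. This leads to the following results:
\begin{enumerate}
\item a recovery theorem with the three conclusions of \cite[Theorem 1]{KLL}, for constant or varying coefficients, any monomial dictionary and a fixed noise level, without incoherence;
\item matching upper and lower bounds for the coefficient error and for the signal needed to identify a term, the second being smaller than the first by a power of $N$;
\item an automatic form of BEE which recovers each coefficient at the rate given by its own smoothness;
\item an extension to dictionaries in which only sets of $2K$ features are linearly independent.
\end{enumerate}
Our correction is a one-step estimator with sample splitting, in the spirit of \cite{ZZ,DML,AM}. Its noise is controlled by integration by parts, as in weak-form methods \cite{MB,WG}.

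Section \ref{sec:method} contains the algorithm and the recovery theorem. Optimal rates for noisy data are in Section \ref{sec:rates}. Section \ref{sec:bee} treats the choice of the basis and dependent dictionaries, and Section \ref{sec:end} concludes. The recovery theorem is proved in Appendix \ref{A:proof}.

\section{Identifying differential equations with Debiased Group Lasso (DG-IDENT)}\label{sec:method}

We fix the notation and the model in Sections \ref{ssec:not} and \ref{ssec:setup}, describe the algorithm in Section \ref{ssec:alg}, and state its guarantee in Section \ref{ssec:thm}.

\subsection{Notations}\label{ssec:not}

Let $\calD=[0,1]^d$ and $Q=\calD\times[0,1]$. The grid points are $(x_i,t_n)=(i\Delta x,n\Delta t)$, with $i\in\{1,\dots,N_1\}^d$, $1\le n\le N_2$, $\Delta x=1/N_1$ and $\Delta t=1/N_2$. Their number is $N=N_1^dN_2$. We write $\|\cdot\|$ for the norm of $L^2(\calD)$, $\|\cdot\|_\infty$ for the supremum norm, and $|\cdot|$ for the Euclidean norm. The H\"older space $C^s$ consists of functions with bounded derivatives of order less than $s$, those of the highest such order being H\"older continuous with exponent $s+1-\lceil s\rceil$. Thus $C^1$ means Lipschitz. The support of a vector of functions is $\supp(\ba)=\{j:a_j\not\equiv0\}$.

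Let $\omega(t)$ be proportional to $e^{-1/(t(1-t))}$ on $(0,1)$, zero elsewhere, and of integral one. For $x\in\mathbb{R}^d$, $\omega(x)$ is the product of its values at the coordinates of $x$. Unless stated otherwise, the positive constants $C,c,c_0,h_0$ depend only on $d$, the dictionary, and the parameters $s,M,\kappa,q$ introduced below.

\subsection{The set-up of the problem}\label{ssec:setup}

The features $\bff[u]=(f_1[u],\dots,f_J[u])^T$ are distinct monomials in the derivatives $\partial_x^\alpha u$ with $|\alpha|\le r$, where $r\ge1$. Let $m_j$ be the highest order of a derivative in $f_j$, with $m_j=0$ for the constant feature. The function $u$ solves \eqref{E:pde} on $Q$. The unknown support and order of the equation are
\[
\Lambda=\supp(\ba),\qquad m=\max\big(\{1\}\cup\{m_j:j\in\Lambda\}\big).
\]
We observe $U_i^n=u(x_i,t_n)+\xi_i^n$. No initial or boundary condition is used, so $Q$ may be any window inside the physical domain.

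We treat two cases together. In the \emph{varying case}, every coefficient may depend on $x$. In the \emph{constant case}, all coefficients are known to be constant. Define the respective averages
\[
\langle v\rangle(x)=\int_0^1v(x,t)\omega(t)\,dt\qquad\text{and}\qquad\langle v\rangle=\int_Qv(x,t)\omega(x)\omega(t)\,dx\,dt,
\]
and the Gram matrix $G=\langle\bff[u]\bff[u]^T\rangle$. Our assumptions are:
\begin{description}
\item[(A1)] $\|u\|_{C^s(Q)}\le M$ for some $s>r$.
\item[(A2)] $G(x)\succeq\kappa I$ for all $x\in\calD$, where $\kappa>0$.
\item[(A3)] The errors are independent, $|\EE\xi_i^n|\le\zeta$, and $\EE\exp\big(y(\xi_i^n-\EE\xi_i^n)\big)\le e^{\sigma^2y^2/2}$ for all real $y$.
\end{description}
Assumption (A3) allows an arbitrary bounded deterministic error in addition to random noise. Assumption (A2) holds for some $\kappa$ exactly when the features are linearly independent, as functions on $Q$ in the constant case and as functions of $t$ at each $x$ in the varying case. Their correlations may be arbitrarily close to one. Some such assumption is needed. If $G$ is singular on an open set, then it has a continuous nonzero null vector on a smaller open set, and a cut-off of this vector can be added to $\ba$ without affecting \eqref{E:pde}.

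We expand the coefficients in the space $V_L$ of piecewise polynomials of degree less than a fixed integer $q$, on the partition of $\calD$ into $L^d$ equal cells. Its dimension is $D_L\asymp L^d$. In the constant case we always take $L=q=1$. On the unit cube, choose an orthonormal basis of the polynomials of degree less than $q$, and take the dual basis among the functions $\omega(x)p(x)$ with $\deg p<q$. Rescaling to each cell and extending by zero gives an orthonormal basis $\{\phi_l\}$ of $V_L$ and functions $\phi_l^*$ with $\int\phi_l^*\phi_{l'}=\delta_{ll'}$. Each $\phi_l^*$ is smooth and vanishes to infinite order on the boundary of its cell. By scaling,
\begin{equation}\label{E:inverse}
\Big\|\partial_x^\alpha\sum_ly_l\phi_l^*\Big\|\le CL^{|\alpha|}|y|,\qquad|\alpha|\le r.
\end{equation}
Hence $P_Lv=\sum_l(\int v\phi_l^*)\phi_l$ is a projection onto $V_L$ of norm at most $C$, and
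\begin{equation}\label{E:approx}
\|a_j-P_La_j\|\le CE_j(L),\qquad E_j(L):=\min_{v\in V_L}\|a_j-v\|.
\end{equation}
Taylor's theorem gives $E_j(L)\le C\|a_j\|_{C^\beta}L^{-\beta}$ for $\beta\le q$.

\subsection{The proposed algorithm: DG-IDENT}\label{ssec:alg}

Split the data into three subsets, indexed by $k=0,1,2$, according to $n\equiv k\pmod3$. For a width $b$ with $1/b\in\mathbb{N}$, divide $Q$ into cubes $I$ of side $b$. Let $\{\chi_I\}$ be a smooth partition of unity on $Q$, with $\chi_I$ supported in the concentric cube of side $2b$ and $|\partial^\gamma\chi_I|\le C_\gamma b^{-|\gamma|}$ for all space-time multi-indices $\gamma$. Define the linear smoother
\[
S_b^kU=\sum_I\chi_Ip_I,
\]
where $p_I$ is the least-squares polynomial of degree less than $s$ for the data of subset $k$ in $I$. We use the widths $h$ and $h^2$, where $1/h\in\mathbb{N}$ and
\begin{equation}\label{E:h}
\max(\Delta x,\Delta t)\le c_0h^2,\qquad\zeta\le h^s,\qquad\frac{\sigma^2\ell}{N}\le h^{2s+d+1},\qquad\ell:=\log\frac1h.
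\end{equation}
Here $c_0$ depends only on $d$ and $s$.

\textbf{The first step} fits a preliminary equation to subset $0$. Set
\[
\wt u=S_h^0U,\quad\wt\bff=\bff[\wt u],\quad\wt G=\langle\wt\bff\,\wt\bff^T\rangle,\quad\bg=\wt G^{-1}\wt\bff,\quad\ba^{\rm LS}=\langle\bg\,\wt u_t\rangle.
\]
If $\wt G$ is singular somewhere, the algorithm returns zero. Otherwise it discards the small coefficients:
\begin{equation}\label{E:pilot}
\wt\delta=h^{s-1}+\sum_j\|a_j^{\rm LS}\|_\infty h^{s-m_j},\qquad
\wt a_j=\begin{cases}a_j^{\rm LS}&\text{if }\|a_j^{\rm LS}\|_\infty>\ell\wt\delta,\\0&\text{otherwise.}\end{cases}
\end{equation}

\textbf{The second step} corrects all $J$ coefficients, including the discarded ones. Let $\calN[v]=v_t-\wt\ba\cdot\bff[v]$, and let the differential operator $\calL$ be the linearization of $\calN$ at $\wt u$. For $k=1,2$, set
\begin{equation}\label{E:correct}
\check\ba^k=\wt\ba+\Big\langle\bg\,\big(\calN[\wt u]+\calL(S_{h^2}^kU-\wt u)\big)\Big\rangle,\qquad Y_j^k=P_L\check a_j^k.
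\end{equation}
The data of subset $k$ enter $Y_j^k$ through the linear map
\[
A_j^k\be=P_L\big\langle g_j\,\calL S_{h^2}^k\be\big\rangle.
\]
Let $\rho_j$ be the larger of the operator norms of $A_j^1$ and $A_j^2$, from the Euclidean norm to $\|\cdot\|$. It is computable from subset $0$.

\textbf{The final step} is a weighted group Lasso. Choose a confidence parameter $\nu\ge1$, and set $Y_j^\pm=(Y_j^1\pm Y_j^2)/2$ and
\begin{equation}\label{E:weights}
B_j=\zeta\sqrt N\rho_j+\ell^2h^{s-r}\wt\delta,\qquad
\tau_j=B_j+2\sigma\rho_j\big(\nu(D_L+\nu)\big)^{1/4},\qquad
\lambda_j=\big(\|Y_j^-\|^2+\tau_j^2\big)^{1/2}.
\end{equation}
The output is
\begin{equation}\label{E:glasso}
\wh\ba=\arg\min_{z_1,\dots,z_J\in V_L}\sum_{j=1}^J\Big\{\frac12\|Y_j^+-z_j\|^2+\lambda_j\|z_j\|\Big\}.
\end{equation}

\begin{algorithm}[h]
\caption{Debiased Group Lasso for PDE identification (DG-IDENT)}
\textbf{Input:} The data $\{U_i^n\}$, the dictionary, and $s,\sigma,\zeta,h,q,L,\nu$.\\
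\textbf{[Step 1]} Compute the preliminary coefficients \eqref{E:pilot} from subset $0$.\\
\textbf{[Step 2]} Compute the two corrections \eqref{E:correct} from subsets $1$ and $2$.\\
\textbf{[Step 3]} Solve \eqref{E:glasso}, which gives $\wh a_j=(1-\lambda_j/\|Y_j^+\|)_+Y_j^+$.\\
\textbf{Output:} The coefficient functions $\wh\ba$.
\end{algorithm}

Two identities explain the algorithm.
\begin{enumerate}
\item Since $\langle\bg\,\wt\bff^T\rangle=I$, the error of $\wt\ba$ cancels to first order in \eqref{E:correct}, however correlated the features are. We project onto $V_L$ after this cancellation, so the approximation error of one coefficient does not affect the others.
\item Since $\|Y_j^+\|^2-\|Y_j^-\|^2=\int Y_j^1Y_j^2$, feature $j$ is selected exactly when $\int Y_j^1Y_j^2>\tau_j^2$. The inner product of two independent noise vectors grows like $D_L^{1/2}$, while their squared norms grow like $D_L$. This gain is familiar from nonparametric testing \cite{ISS}.
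\end{enumerate}

\subsection{Recovery theory of DG-IDENT, and the Noise-to-Signal Ratio}\label{ssec:thm}

\begin{theorem}\label{thm:main}
Assume (A1)--(A3) and \eqref{E:h}, with $h\le h_0$. Let $L\ge1$ and $1\le\nu\le1/h$, and set
\[
\eta=\ell^2h^{2s-r-m},\qquad\varepsilon_j(L)=E_j(L)+\zeta L^m+\eta.
\]
Then, with probability at least $1-h-8Je^{-\nu}$,
\begin{enumerate}
\item[1)] $\supp(\wh\ba)\subseteq\Lambda$;
\item[2)] for every $j$,
\begin{equation}\label{E:err}
\|\wh a_j-a_j\|\le C\Big[\frac{\sigma L^m}{\sqrt N}(L^d+\nu)^{1/2}+\varepsilon_j(L)\Big];
\end{equation}
\item[3)] $\supp(\wh\ba)$ contains every $j$ such that
\begin{equation}\label{E:signal}
\|a_j\|>C\Big[\frac{\sigma L^m}{\sqrt N}\big(\nu(L^d+\nu)\big)^{1/4}+\varepsilon_j(L)\Big].
\end{equation}
In particular, $\supp(\wh\ba)=\Lambda$ if \eqref{E:signal} holds for all $j\in\Lambda$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{A:proof}. Part 1) holds even if $V_L$ approximates the active coefficients badly. The noise is amplified by $L^m$, where $m$ is the order of the true equation. The order $r$ of the dictionary appears only in the constants and in the second-order remainder $\eta$.

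In the constant case, which is the setting of \cite[Theorem 1]{KLL}, the error bound and the required signal both become
\[
C\big(\sigma\sqrt{\nu/N}+\zeta+\eta\big).
\]
In contrast to \eqref{E:old}, neither $\sigma$ nor $\zeta$ is divided by a mesh size. For exact data we may take $h^2\asymp\max(\Delta x,\Delta t)$. With $s=5$, $r=m=2$ and $\Delta t\le\Delta x$, this gives the order $\Delta x^3$ of the five-point scheme in \cite{KLL}, up to a logarithmic factor and without the term $\Delta t$.

The proof also provides a version of the noise-to-signal ratio of \cite{KLL} for varying coefficients:
\[
\text{NSR}:=\max_{j\in\Lambda}\frac{\tau_j}{\|P_La_j\|}.
\]
On the event of Theorem \ref{thm:main}, the support is exact whenever $\text{NSR}\le1/3$. The noise term in \eqref{E:signal} grows like $L^{m+d/4}$, whereas the one in \eqref{E:err} grows like $L^{m+d/2}$. An active term therefore need not exceed the error bound to be identified.

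\section{Noisy data, optimal rates and DG-IDENT}\label{sec:rates}

In this section we consider the varying case with $\zeta=0$ and with $\sigma>0$ and $\nu$ fixed. Constants may also depend on $\sigma$ and $\nu$. We let $N\to\infty$ with
\begin{equation}\label{E:regime}
\min(N_1,N_2)\ge N^{2/(2s+d+1)},\qquad\frac1h=\Big\lfloor\Big(\frac N{\sigma^2\log N}\Big)^{1/(2s+d+1)}\Big\rfloor.
\end{equation}
For $N_1=N_2$, the first condition is $s\ge(d+1)/2$, which always holds if $d=1$. Under \eqref{E:regime}, condition \eqref{E:h} holds for large $N$, and $\eta$ equals $N^{-(2s-r-m)/(2s+d+1)}$ up to a power of $\log N$.

\subsection{Rates for the coefficients and for the support}

Fix $1\le m\le r$ and $s-m\le\beta\le q$. Let $\calU_\beta(M,\kappa)$ be the set of pairs $(u,\ba)$ that solve \eqref{E:pde} with order at most $m$, satisfy (A1) and (A2), and have $\max_j\|a_j\|_{C^\beta}\le M$. Define
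\[
\est(N,\beta)=N^{-\frac{\beta}{2\beta+2m+d}},\qquad\sel(N,\beta)=N^{-\frac{2\beta}{4\beta+4m+d}}.
\]
The remainder $\eta$ is negligible compared with both rates if
\begin{equation}\label{E:star}
\frac{2s-r-m}{2s+d+1}>\frac{2\beta}{4\beta+4m+d}.
\end{equation}
This holds for every $\beta$ when $s\ge r+m+(d+1)/2$. At the natural regularity $s=\beta+m$, it is equivalent to $(s-r)(4s+d)>(s-m)(d+2)$. In that case it holds for all $\beta>0$ if $m=r$, and for every $m$ if $s\ge r+(d+2)/4$.

\begin{corollary}\label{cor:rates}
Assume (A3), \eqref{E:regime} and \eqref{E:star}. For large $N$ and all $(u,\ba)\in\calU_\beta(M,\kappa)$, each of the following holds with probability at least $1-h-8Je^{-\nu}$:
\begin{enumerate}
\item[1)] for $L=\lceil N^{1/(2\beta+2m+d)}\rceil$, we have $\max_j\|\wh a_j-a_j\|\le C\est(N,\beta)$;
\item[2)] for $L=\lceil N^{2/(4\beta+4m+d)}\rceil$, we have $\{j:\|a_j\|>C\sel(N,\beta)\}\subseteq\supp(\wh\ba)\subseteq\Lambda$.
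\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main} with $E_j(L)\le CL^{-\beta}$. The two choices of $L$ balance $L^{-\beta}$ against $N^{-1/2}L^{m+d/2}$ and $N^{-1/2}L^{m+d/4}$, respectively.
\end{proof}

For example, take a second-order equation in the ten-term dictionary of \cite{KLL}, with Lipschitz coefficients and $u\in C^3$. The two rates are then $N^{-1/7}$ and $N^{-2/13}$.

\subsection{Lower bounds}

We now show that no method has better rates. Assume that the errors are independent and Gaussian with mean zero and variance $\sigma^2$. Assume also that every monomial dividing a feature is itself a feature, as in the dictionary of \cite{KLL}. Every equation of spatial order $m\ge1$ then has an active feature of the form $f_j[u]\,\partial_x^\alpha u$ with $|\alpha|=m$. For Burgers' equation with diffusion, for instance, $f_j$ is the constant feature.

\begin{theorem}\label{thm:lower}
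Assume \eqref{E:regime}, and let $s-m\le\beta_1\le\beta_2\le q$. Let $(u^0,\ba^0)$ belong to $\calU_\beta(M/2,2\kappa)$ for all $\beta\in[\beta_1,\beta_2]$, and suppose that its equation has an active feature $f_j[u]\,\partial_x^\alpha u$ with $|\alpha|=m$. There is $c>0$, independent of $N$, such that the following hold for large $N$.
\begin{enumerate}
\item[1)] For each $\beta\in[\beta_1,\beta_2]$ and every estimator $\wh a_j$,
\[
\sup_{\calU_\beta(M,\kappa)}\PP_u\big(\|\wh a_j-a_j\|\ge c\,\est(N,\beta)\big)\ge\frac12.
\]
\item[2)] If $a_j^0\equiv0$, then for each $\beta\in[\beta_1,\beta_2]$ and every selection rule $\wh\Lambda$,
\[
\PP_{u^0}(j\in\wh\Lambda)+\sup\Big\{\PP_u(j\notin\wh\Lambda):(u,\ba)\in\calU_\beta(M,\kappa),\ \|a_j\|\ge c\,\sel(N,\beta)\Big\}\ge\frac12.
\]
\item[3)] If $a_j^0\equiv0$ and $\beta_1<\beta_2$, and the supremum in 2) is also taken over $\beta\in[\beta_1,\beta_2]$, then the inequality holds with $\sel(N/\sqrt{\log\log N},\beta)$ in place of $\sel(N,\beta)$.
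\end{enumerate}
\end{theorem}

\begin{proof}
We first construct a family of exact solutions. The testing arguments that follow are the classical ones of \cite{Tsy,ISS,Spo}. Constants in this proof may depend on $(u^0,\ba^0)$, $\beta_1$ and $\beta_2$.

\emph{The family.} Let $w=w(x)$ be smooth. Then $u=u^0+w$ solves $u_t=\ba^0\cdot\bff[u-w]$. Expanding the monomials turns this into an equation \eqref{E:pde} of order at most $m$ in the same dictionary. Call its coefficients $\ba^w$. Each entry of $\ba^w-\ba^0$ is a polynomial without constant term in the derivatives $\partial^\alpha w$, $|\alpha|\le m$, whose coefficients are linear in $\ba^0$. In particular, when these derivatives are bounded,
\begin{equation}\label{E:shift}
a_j^w-a_j^0=-\sum_{|\alpha|\le m}b_\alpha(x)\partial^\alpha w+O\Big(\max_{|\alpha|\le m}|\partial^\alpha w|^2\Big),
\end{equation}
where $b_\alpha$ is a positive integer multiple of the coefficient of $f_j[u]\,\partial_x^\alpha u$ in the equation for $u^0$.

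Put $\psi_x=\sum_{|\alpha|=m}b_\alpha(x)\partial^\alpha\omega$. By hypothesis, some $b_\alpha$ with $|\alpha|=m$ is nonzero at some point $x$. At that point $\psi_x\not\equiv0$, because its Fourier transform is a nonzero polynomial times the transform of $\omega$. By continuity, $\|\psi_x\|\ge2c_1>0$ for all $x$ in a subcube of $\calD$. For large $L$, this subcube contains $n_L\asymp L^d$ of the cells $(l+\calD)/L$, $l\in\mathbb{Z}^d$. For signs $\theta_l=\pm1$ indexed by these cells, let
\[
w_\theta(x)=c_2L^{-\beta-m}\sum_l\theta_l\,\omega(Lx-l),\qquad\ba^\theta=\ba^{w_\theta}.
\]
The constant $c_2$ will be small, and below $C$ does not depend on it. We have $\|\partial^\alpha w_\theta\|_{C^\beta}\le Cc_2$ for $|\alpha|\le m$. Since $s\le\beta+m$, also $\|w_\theta\|_{C^s}\le Cc_2$. The coefficients therefore change by at most $Cc_2$ in the algebra $C^\beta$, and $G$ changes by at most $Cc_2$. For small $c_2$, we get $(u^0+w_\theta,\ba^\theta)\in\calU_\beta(M,\kappa)$ for all $L$, $\theta$ and $\beta$.

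On cell $l$, \eqref{E:shift} gives, uniformly as $L\to\infty$,
\[
a_j^\theta-a_j^0=-c_2L^{-\beta}\big(\theta_l\,\psi_{l/L}(Lx-l)+o(1)\big).
\]
Hence, for large $L$,
\begin{equation}\label{E:sep}
\|a_j^\theta-a_j^0\|^2\ge c_1^2c_2^2L^{-2\beta-d}n_L,\qquad
\|a_j^\theta-a_j^{\theta'}\|^2\ge c_1^2c_2^2L^{-2\beta-d}\,\#\{l:\theta_l\ne\theta_l'\}.
\end{equation}

\emph{Part 1).} Take $L=\lceil N^{1/(2\beta+2m+d)}\rceil$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy}, there are $T\ge2^{n_L/8}$ sign vectors, any two of which differ in at least $n_L/8$ places. By \eqref{E:sep}, their coefficients $a_j^\theta$ are at least $2c\,\est(N,\beta)$ apart. The Kullback--Leibler divergence between any two of the data distributions is at most
\[
\mathcal K=Cc_2^2NL^{-2\beta-2m}\le Cc_2^2L^d.
\]
By Fano's inequality, every test among these $T$ distributions errs with probability at least $1-(\mathcal K+\log2)/\log T$ under one of them. This is at least $1/2$ for small $c_2$ and large $N$. Apply this to the test that picks the $a_j^\theta$ nearest to $\wh a_j$.

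\emph{Parts 2) and 3).} Let $\Gamma=1$ in part 2) and $\Gamma=\log\log N$ in part 3), and set
\[
L_*(\beta)=(N/\sqrt\Gamma)^{2/(4\beta+4m+d)}.
\]
In part 2), use the single scale $L=\lceil L_*(\beta)\rceil$. In part 3), use the $T\asymp\log N$ powers of two in $[L_*(\beta_2),L_*(\beta_1)]$, each with the $\beta$ for which $L_*(\beta)=L$. In both cases,
\[
\|a_j^\theta\|\ge c\,\sel(N/\sqrt\Gamma,\beta),\qquad\|w_\theta\|_\infty\le Cc_2N^{-1/2}\Gamma^{1/4}L^{d/4}.
\]
Also $L\le2N^{2/(4s+d)}\le N_1$ for large $N$, so at most $2^dNL^{-d}$ observations have their spatial location in a given cell.

Draw the scale and the signs uniformly, and let $\overline\PP$ be the resulting distribution of the data. For two independent draws $w,w'$, the Gaussian likelihood gives
\[
1+\chi^2(\overline\PP,\PP_{u^0})=\EE\exp\Big(\sigma^{-2}\sum_{i,n}w(x_i)w'(x_i)\Big).
\]
Condition on the two scales, say $L\le L'$, and on $w$. The exponent is then $\sum_l\theta_l'y_l$, with at most $(L')^d$ terms and
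\[
|y_l|\le Cc_2^2\,\Gamma^{1/2}(LL')^{d/4}(L')^{-d}.
\]
Since $\cosh y\le e^{y^2/2}$, the conditional expectation is at most $\exp\big(Cc_2^4\Gamma(L/L')^{d/2}\big)$.

In part 2), this gives $\chi^2\le1$ for small $c_2$. In part 3), the pairs of scales with $|\log_2(L'/L)|\le\sqrt T$ form a fraction at most $3/\sqrt T$ of all pairs. Therefore
\[
1+\chi^2\le3T^{-1/2}(\log N)^{Cc_2^4}+\exp\big(Cc_2^4\Gamma\,2^{-d\sqrt T/2}\big),
\]
which tends to $1$ if $Cc_2^4<1/2$. The two error probabilities of any test between $\PP_{u^0}$ and $\overline\PP$ sum to at least one minus their total variation distance, hence to at least $1-\frac12\sqrt{\chi^2}\ge\frac12$.
\end{proof}

The perturbations $w_\theta$ vanish to infinite order on $\partial\calD$, so the lower bounds remain valid when the boundary data are known.

The hypotheses can be met for every $d$ and $m\le r$. Let $\partial_1$ be the derivative in the first space coordinate, suppose that $\partial_1^mu$ is a feature, and consider
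\[
u_t=\partial_1^mu,\qquad u^0=\sum_{i=1}^R\exp(\mu_i\cdot x+\mu_{i,1}^mt),\qquad R=\#\{\alpha:|\alpha|\le r\}.
\]
For almost all $\mu_1,\dots,\mu_R\in\mathbb{R}^d$, the matrix $(\mu_i^\alpha)$ is invertible and the numbers $\mu_{i,1}^m$ are rationally independent. At each $x$, the derivatives $\partial_x^\alpha u^0$ are then an invertible linear image of the functions $\exp(\mu_{i,1}^mt)$, which satisfy no nonzero polynomial relation. Thus (A2) holds for some $\kappa>0$.

In this example $f_j=1$, and the perturbed equation is $u_t=\partial_1^mu-\partial_1^mw_\theta$. Both of its coefficients have norm at least $c\,\sel(N,\beta)$. Hence $\sel$ is also the optimal order of the minimum signal for exact support recovery.

\section{Automatic Base Element Expansion and dependent dictionaries}\label{sec:bee}

\subsection{Choosing the number of elements}

The values of $L$ in Corollary \ref{cor:rates} depend on $m$ and $\beta$. In \cite{KLL}, BEE increases $L$ until the recovered magnitudes level off. We replace this inspection by a rule of Goldenshluger--Lepski type \cite{GL}.

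Let $L$ range over the powers of two in $[1,h^{-2}]$; in the constant case, only $L=1$ is used. Let $\wh\ba(L)$ be the output of DG-IDENT with confidence parameter $\nu_L=\nu+2\log(1+\log_2L)$. With $B_j$ and $\rho_j$ from that run, set
\begin{align*}
T_j(L)&=3B_j+6\sigma\rho_j(D_L+\nu_L)^{1/2},\\
\Psi_j(L)&=T_j(L)+\max_{L'\ge L}\big(\|\wh a_j(L)-\wh a_j(L')\|-T_j(L')\big)_+.
\end{align*}
Let $\wh L_j$ minimize $\Psi_j$. We return
\[
\wh\Lambda=\bigcup_L\supp(\wh\ba(L)),\qquad\wh a_j=\wh a_j(\wh L_j).
\]
The set $\wh\Lambda$ is reported separately, because it can contain terms that are too weak to estimate.

\begin{theorem}\label{thm:bee}
Assume (A1)--(A3) and \eqref{E:h}, with $h\le h_0$ and $1\le\nu\le\ell$. With probability at least $1-h-16Je^{-\nu}$,
\begin{enumerate}
\item[1)] $\wh\Lambda\subseteq\Lambda$;
\item[2)] $\wh a_j$ satisfies \eqref{E:err}, with $\nu_L$ in place of $\nu$, for every $j$ and every $L$ in the range;
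\item[3)] $\wh\Lambda$ contains every $j$ that satisfies \eqref{E:signal}, with $\nu_L$ in place of $\nu$, for some $L$ in the range.
\end{enumerate}
\end{theorem}

\begin{proof}
For small $h$, all $\nu_L$ are at most $1/h$. The exceptional event of probability $h$ in Theorem \ref{thm:main} concerns only $\wt u$, and $\sum_Le^{-\nu_L}\le2e^{-\nu}$. So, with the stated probability, Theorem \ref{thm:main} and the bounds \eqref{E:T1} and \eqref{E:T2} in its proof hold for all $L$ at once. This gives 1) and 3).

For 2), fix $j$ and $L$ and drop the index $j$. By \eqref{E:T1} and \eqref{E:approx}, $\|\wh a(L')-a\|\le T(L')+C_1E(L')$ for all $L'$. The spaces are nested, so $E(L')\le E(L)$ for $L'\ge L$. It follows that
\[
\Psi(\wh L)\le\Psi(L)\le2T(L)+2C_1E(L).
\]
If $\wh L\ge L$, then $\|\wh a(\wh L)-a\|\le\Psi(\wh L)+C_1E(L)$. If $\wh L<L$, then $\|\wh a(\wh L)-\wh a(L)\|\le\Psi(\wh L)+T(L)$. In both cases $\|\wh a(\wh L)-a\|\le4T(L)+3C_1E(L)$, and \eqref{E:T2} finishes the proof.
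\end{proof}

Consider the regime of Section \ref{sec:rates}, with \eqref{E:star}. The values of $L$ in Corollary \ref{cor:rates} are below $h^{-2}$ for large $N$, and $\nu_L\le C\min(L^d,\log\log N)$. Theorem \ref{thm:bee} therefore gives the error $C\est(N,\beta)$ and the selection threshold $C\sel(N/\sqrt{\log\log N},\beta)$, without knowledge of $m$ or $\beta$. Both are optimal, by parts 1) and 3) of Theorem \ref{thm:lower}.

The only approximation error in the bounds for $a_j$ is $E_j(L)$, so each coefficient has its own rate. As an example, take the equation $u_t=-uu_x+c(x)u_{xx}$ from the last experiment of \cite{KLL}, with all ten coefficients free to vary. Consider a window on which (A2) holds and $s>5$, so that $\eta=o(N^{-1/2})$. On the event of Theorem \ref{thm:bee}, the eight inactive coefficients are set to zero, and the constant $-1$ is recovered with error $O(N^{-1/2})$. A diffusion coefficient in $C^\beta$, $s-2\le\beta\le q$, is recovered with error $O(N^{-\beta/(2\beta+5)})$. The algorithm is not told which coefficient is constant.

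\subsection{Linearly dependent dictionaries}

The coherence condition of \cite{KLL} allows the full dictionary to be linearly dependent. To cover this situation, we weaken (A2) to
\begin{description}
\item[(A2$'$)] $|\Lambda|\le K$, and all principal submatrices of $G(x)$ of size at most $2K$ have eigenvalues at least $\kappa$, for all $x\in\calD$.
\end{description}
By Gershgorin's theorem, any $2K$ nonzero features with coherence $\mu<1/(2K-1)$ are linearly independent. In the constant case, the coherence condition imposed on the exact features thus implies (A2$'$) for some $\kappa>0$. The converse fails.

For $|\Omega|\le2K$, let $\wh\Lambda^\Omega$ and $\wh\ba^\Omega$ be the output of the preceding procedure when only the features in $\Omega$ are used, with the same $r$ and $h$. Coefficients outside $\Omega$ are zero. Call $\Omega$ a \emph{candidate} if $|\Omega|\le K$, and call $\Omega'\supseteq\Omega$ an \emph{extension} of it if $|\Omega'|\le2K$. Accept a candidate $\Omega$ if $\wh\Lambda^{\Omega'}\subseteq\Omega$ for all its extensions. Following the intersection principle of \cite{PBM}, let $\wh\Lambda$ be the intersection of the accepted candidates, or the empty set if there are none. For each $j$, let $\wh a_j=\wh a_j^{\Omega_j}$, where the candidate $\Omega_j$ minimizes the maximum of $\|\wh a_j^{\Omega'}-\wh a_j^\Omega\|$ over the extensions $\Omega'$ of $\Omega$.

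\begin{corollary}\label{cor:sparse}
With (A2$'$) in place of (A2), these outputs satisfy the conclusions of Theorem \ref{thm:bee} with probability at least $1-h-16J2^Je^{-\nu}$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:bee} to all extensions of $\Lambda$, which share the same $\wt u$. Then $\Lambda$ is accepted, which proves 1). If $\Omega$ is accepted, then $\wh\Lambda^{\Omega\cup\Lambda}\subseteq\Omega$, so $\Omega$ contains every $j$ that satisfies the signal condition. This proves 3).

Let $H$ be the bound of Theorem \ref{thm:bee} on $\|\wh a_j^{\Omega'}-a_j\|$ for the extensions $\Omega'$ of $\Lambda$. The criterion is at most $2H$ at $\Lambda$, and hence at $\Omega_j$. Comparing with the extension $\Omega_j\cup\Lambda$ gives $\|\wh a_j^{\Omega_j}-a_j\|\le3H$.
\end{proof}

\section{Concluding remarks}\label{sec:end}

We extended the three conclusions of the recovery theorem of \cite{KLL} to varying coefficients, coherent dictionaries and a fixed noise level. We determined the optimal orders of the coefficient error and of the signal needed for support recovery, as well as the cost of unknown coefficient smoothness. A term can be identified at a size below the best possible error for its coefficient.

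The guarantees are for DG-IDENT, not for the uncorrected Lasso. They concern classical solutions and a fixed dictionary, and the algorithm uses a lower bound on $s$ and upper bounds on $\sigma$ and $\zeta$. We do not claim that the rates are attained when \eqref{E:star} fails, or that every feature is as hard to find as the one in Theorem \ref{thm:lower}. The constants deteriorate as $\kappa\to0$, and we have not tested the method numerically.

\appendix

\section{Recovery theory of group Lasso with data-driven weights}\label{A:proof}

We first prove a recovery result for one group observed twice. We then show that, given subset $0$, the corrections $Y_j^1$ and $Y_j^2$ satisfy its hypotheses.

\begin{proposition}\label{prop}
Let $Y^k=\vartheta+b^k+Z^k\in\mathbb{R}^D$ for $k=1,2$, where $\vartheta,b^1,b^2$ are deterministic and $|b^k|\le B$ with $B>0$. Suppose that $Z^1,Z^2$ are independent and $\EE e^{y\cdot Z^k}\le e^{v^2|y|^2/2}$ for all $y\in\mathbb{R}^D$. Set $Y^\pm=(Y^1\pm Y^2)/2$ and
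\[
\tau=B+2v\big(\nu(D+\nu)\big)^{1/4},\qquad\lambda=(|Y^-|^2+\tau^2)^{1/2},\qquad
\wh\vartheta=\arg\min_z\Big\{\frac12|Y^+-z|^2+\lambda|z|\Big\}.
\]
Then, with probability at least $1-8e^{-\nu}$,
\begin{enumerate}
\item[1)] $\wh\vartheta=0$ if $\vartheta=0$;
\item[2)] $|\wh\vartheta-\vartheta|\le3B+6v(D+\nu)^{1/2}$;
\item[3)] $\wh\vartheta\ne0$ if $|\vartheta|\ge3\tau$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $V=v(\nu(D+\nu))^{1/4}$. We claim that, with probability at least $1-8e^{-\nu}$, for $k=1,2$,
\begin{equation}\label{E:conc}
|Z^k|\le2v(D+\nu)^{1/2},\qquad|Z^1\cdot Z^2|\le4V^2,\qquad|(\vartheta+b^{3-k})\cdot Z^k|\le2V(|\vartheta|+B).
\end{equation}
This is trivial if $v=0$, so let $v>0$. For an independent standard Gaussian vector $W$ and $0\le y<v^{-2}$,
\[
\EE e^{y|Z^k|^2/2}=\EE e^{\sqrt y\,W\cdot Z^k}\le\EE e^{yv^2|W|^2/2}=(1-yv^2)^{-D/2}.
\]
With $y=1/(2v^2)$, Markov's inequality shows that the first bound in \eqref{E:conc} fails with probability at most $2^{D/2}e^{-D-\nu}\le e^{-\nu}$ for each $k$.

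Next, for $|y|\le1/2$, conditioning on $Z^1$ gives
\[
\EE e^{yZ^1\cdot Z^2/v^2}\le\EE e^{y^2|Z^1|^2/(2v^2)}\le(1-y^2)^{-D/2}\le e^{Dy^2}.
\]
Taking $y=\pm\min(\sqrt{\nu/D},1/2)$, we obtain $|Z^1\cdot Z^2|\le2v^2(\sqrt{D\nu}+\nu)\le4V^2$, except with probability $2e^{-\nu}$. Finally, since $v\sqrt{2\nu}\le2V$, the sub-Gaussian tail bound shows that the third bound fails with probability at most $2e^{-\nu}$ for each $k$. This proves the claim.

On the event \eqref{E:conc}, expanding the inner product gives
\[
\big|Y^1\cdot Y^2-|\vartheta|^2\big|\le2|\vartheta|B+B^2+4V(|\vartheta|+B)+4V^2=2|\vartheta|\tau+\tau^2.
\]
The minimizer is $\wh\vartheta=(1-\lambda/|Y^+|)_+Y^+$, which is nonzero exactly when $Y^1\cdot Y^2>\tau^2$. If $\vartheta=0$, then $Y^1\cdot Y^2\le\tau^2$. If $|\vartheta|\ge3\tau$, then $Y^1\cdot Y^2\ge2\tau^2$. This proves 1) and 3). For 2), note that
\[
|\wh\vartheta-\vartheta|\le\lambda+|Y^+-\vartheta|\le\tau+|Y^-|+|Y^+-\vartheta|,
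\]
and that each of the last three terms is at most $B+2v(D+\nu)^{1/2}$.
\end{proof}

We also need some standard properties of local polynomial fitting. We include their proof.

\begin{lemma}\label{lem}
Assume (A1), (A3) and \eqref{E:h}. Let $S=S_b^k$ with $b\in\{h,h^2\}$. Then
\begin{enumerate}
\item[1)] $\|\partial^\gamma(Su-u)\|_\infty\le Cb^{s-|\gamma|}$ for $|\gamma|\le r$, and $\|\partial^\gamma Su\|_\infty\le C(1+b^{s-|\gamma|})$ for $|\gamma|\le2r$;
\item[2)] $\|S\be\|_{L^2(Q)}\le CN^{-1/2}|\be|$ for every data vector $\be$;
\item[3)] with probability at least $1-h$, $\|\partial^\gamma S_h^0\xi\|_\infty\le Ch^{s-|\gamma|}$ for all $|\gamma|\le2r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each cube $I$ contains $n_I\asymp Nb^{d+1}$ points of subset $k$. Rescale $I$ to the unit cube. The normal matrix of the fit, divided by $n_I$, differs by $O(c_0)$ from the Gram matrix of the monomials on the unit cube. For small $c_0$ it has a bounded inverse. So each entry of the rescaled coefficient vector $\mathbf p_I(\be)$ is a linear combination of the data in $I$, with weights of size at most $C/n_I$. By the Leibniz rule,
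\begin{equation}\label{E:local}
|\partial^\gamma S\be(z)|\le Cb^{-|\gamma|}\max\{|\mathbf p_I(\be)|:z\in\supp\chi_I\},\qquad z\in Q,\ |\gamma|\le2r.
\end{equation}

Let $p_z$ be the Taylor polynomial of $u$ at $z$ of degree $\lceil s\rceil-1$. Then $Sp_z=p_z$, and $|u-p_z|\le Cb^s$ on the cubes in \eqref{E:local}. Hence $|\partial^\gamma Su(z)-\partial^\gamma p_z(z)|\le Cb^{s-|\gamma|}$. The derivative $\partial^\gamma p_z(z)$ equals $\partial^\gamma u(z)$ if $|\gamma|<s$, and zero otherwise. This proves 1).

By the Cauchy--Schwarz inequality, $|\mathbf p_I(\be)|^2$ is at most $C/n_I$ times the sum of the squared data in $I$. So $\|S\be\|_{L^2(Q)}^2\le Cb^{d+1}\sum_I|\mathbf p_I(\be)|^2\le C|\be|^2/N$, which is 2).

For $b=h$, the vectors $\mathbf p_I(\xi)$ have $O(h^{-d-1})$ entries in total. Each has mean at most $C\zeta\le Ch^s$ in absolute value. After centering, it is sub-Gaussian with variance parameter at most $C\sigma^2/(Nh^{d+1})\le Ch^{2s}/\ell$. A union bound and \eqref{E:local} give 3).
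\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on subset $0$, and assume that the event in part 3) of Lemma \ref{lem} holds. Then
\begin{equation}\label{E:ut}
\|\partial^\gamma(\wt u-u)\|_\infty\le Ch^{s-|\gamma|}\quad(|\gamma|\le r),\qquad
\|\partial^\gamma\wt u\|_\infty\le C(1+h^{s-|\gamma|})\quad(|\gamma|\le2r).
\end{equation}
We decrease $h_0$ when necessary.

\emph{The preliminary equation.} By \eqref{E:ut}, $\|\wt f_j-f_j[u]\|_\infty\le Ch^{s-m_j}$. Therefore $\|\wt G-G\|_\infty\le Ch^{s-r}$, so that $\wt G\succeq(\kappa/2)I$ and $\bg$ is bounded. The vector $\ba=G^{-1}\langle\bff[u]u_t\rangle$ is also bounded. Let
\[
\delta=h^{s-1}+\sum_j\|a_j\|_\infty h^{s-m_j}\le Ch^{s-m}.
\]
Equation \eqref{E:pde} gives $\|\wt u_t-\ba\cdot\wt\bff\|_\infty\le C\delta$. Since $\langle\bg\,\wt\bff^T\rangle=I$,
\[
\|\ba^{\rm LS}-\ba\|_\infty=\big\|\langle\bg\,(\wt u_t-\ba\cdot\wt\bff)\rangle\big\|_\infty\le C\delta.
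\]
It follows that $|\wt\delta-\delta|\le Ch^{s-r}\delta$, and so $\delta/2\le\wt\delta\le2\delta$. For small $h$, the threshold $\ell\wt\delta$ in \eqref{E:pilot} exceeds $C\delta$. Hence
\begin{equation}\label{E:at}
\supp(\wt\ba)\subseteq\Lambda,\qquad\|\wt\ba-\ba\|_\infty\le C\ell\wt\delta.
\end{equation}
In particular, $\calL$ has order at most $m$.

\emph{The bias of the correction.} Write $S=S_{h^2}^k$. Since $\calN[u]=(\ba-\wt\ba)\cdot\bff[u]$, we have the exact identity
\begin{align*}
\calN[\wt u]+\calL(SU-\wt u)={}&(\ba-\wt\ba)\cdot\wt\bff+\calL S\xi+(\ba-\wt\ba)\cdot(\bff[u]-\wt\bff)\\
&-\big\{\calN[u]-\calN[\wt u]-\calL(u-\wt u)\big\}+\calL(Su-u).
\end{align*}
By \eqref{E:at}, the third term on the right is at most $C\ell\wt\delta h^{s-r}$. We bound the fourth term by Taylor's theorem and \eqref{E:ut}, and the fifth by part 1) of Lemma \ref{lem} with $b=h^2$. Both are at most
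\[
C\Big(h^{2(s-1)}+\sum_j\|\wt a_j\|_\infty h^{2(s-m_j)}\Big)\le Ch^{s-r}\wt\delta.
\]
Insert the identity in \eqref{E:correct}. Its first term contributes exactly $\ba-\wt\ba$, so
\[
\check\ba^k=\ba+\langle\bg\,\calL S\xi\rangle+\mathbf R^k,\qquad\|\mathbf R^k\|_\infty\le C\ell h^{s-r}\wt\delta,
\]
where $\mathbf R^k$ does not depend on the errors in subsets $1$ and $2$. Let $\xi^{(k)}$ be the vector of errors in subset $k$. Applying $P_L$, we obtain
\begin{equation}\label{E:model}
Y_j^k=P_La_j+b_j^k+Z_j^k,\qquad b_j^k=P_LR_j^k+A_j^k\EE\xi^{(k)},\qquad Z_j^k=A_j^k(\xi^{(k)}-\EE\xi^{(k)}).
\end{equation}
For small $h$ we have $C\ell\le\ell^2$, and so $\|b_j^k\|\le B_j$. Identify $V_L$ with $\mathbb{R}^{D_L}$ through the basis $\{\phi_l\}$. By (A3), the vectors $Z_j^1$ and $Z_j^2$ are independent and satisfy the hypothesis of Proposition \ref{prop} with $v=\sigma\rho_j$.

\emph{The size of the noise.} We claim that
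\begin{equation}\label{E:rho}
\rho_j\le CN^{-1/2}\big(L^m+h^{s-r-m}\big).
\end{equation}
Put $\Theta_i=\max(1,h^{s-r-i})$. Since $s>r$, we have $\Theta_0=1$ and $\Theta_i\Theta_{i'}\le\Theta_{i+i'}$. Consider the smooth functions $\varphi$ on $Q$ that satisfy
\begin{equation}\label{E:class}
\|\partial^\gamma\varphi\|_\infty\le C\Theta_{|\gamma|}\qquad\text{for }|\gamma|\le r.
\end{equation}
By \eqref{E:ut}, they include all derivatives of $\wt u$ of order at most $r$. Up to a change of $C$, the property \eqref{E:class} is preserved by sums, products, the average $\langle\cdot\rangle$, and reciprocals of functions bounded away from zero. Since $\det\wt G\ge(\kappa/2)^J$, Cramer's rule shows that it holds for the entries of $\wt G^{-1}$. It therefore holds for $g_j$, for $\wt a_j$, and for the coefficients $c_\gamma$ of $\calL=\sum_{|\gamma|\le m}c_\gamma\partial^\gamma$.

For a unit vector $y\in\mathbb{R}^{D_L}$, let $\phi^*=\sum_ly_l\phi_l^*$. In the constant case, $\phi^*=\pm\omega(x)$. In both cases,
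\[
y\cdot A_j^k\be=\int_Q\phi^*(x)\omega(t)g_j\,\calL S\be
=\sum_{|\gamma|\le m}(-1)^{|\gamma|}\int_Q\partial^\gamma\big(\phi^*(x)\omega(t)g_jc_\gamma\big)\,S\be.
\]
There are no boundary terms, because $\phi^*(x)\omega(t)$ vanishes to infinite order on $\partial Q$. By the Leibniz rule, \eqref{E:inverse} and \eqref{E:class},
\[
\big\|\partial^\gamma\big(\phi^*(x)\omega(t)g_jc_\gamma\big)\big\|_{L^2(Q)}\le C\sum_{i=0}^m\Theta_iL^{m-i}
\le C\big(L^m+h^{s-r}\max(L,1/h)^m\big)\le C\big(L^m+h^{s-r-m}\big).
\]
Part 2) of Lemma \ref{lem} now gives \eqref{E:rho}.

\emph{Conclusion.} Apply Proposition \ref{prop} to \eqref{E:model} for each $j$, with $\vartheta=P_La_j$. Together with the event of Lemma \ref{lem}, the total probability of failure is at most $h+8Je^{-\nu}$. If $j\notin\Lambda$, then $\vartheta=0$ and $\wh a_j=0$, which is part 1) of the theorem. Moreover,
\begin{equation}\label{E:T1}
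\|\wh a_j-P_La_j\|\le T_j:=3B_j+6\sigma\rho_j(D_L+\nu)^{1/2},\qquad\wh a_j\ne0\ \text{ if }\ \|P_La_j\|\ge3\tau_j.
\end{equation}

It remains to bound $T_j$ and $\tau_j$. First, $\ell^2h^{s-r}\wt\delta\le C\eta$. If $L\ge1/h$, the term $h^{s-r-m}$ in \eqref{E:rho} is at most $L^m$. If $L<1/h$, then $D_L+\nu\le Ch^{-d}$, and \eqref{E:h} bounds the contribution of that term to $T_j$ and $\tau_j$ by
\[
Ch^{s-r-m}\big(\zeta+\sigma N^{-1/2}h^{-d/2}\big)\le Ch^{2s-r-m}\le C\eta.
\]
In either case,
\begin{equation}\label{E:T2}
T_j\le C\Big[\frac{\sigma L^m}{\sqrt N}(L^d+\nu)^{1/2}+\zeta L^m+\eta\Big],\qquad
\tau_j\le C\Big[\frac{\sigma L^m}{\sqrt N}\big(\nu(L^d+\nu)\big)^{1/4}+\zeta L^m+\eta\Big].
\end{equation}
Parts 2) and 3) follow from \eqref{E:T1}, \eqref{E:T2} and \eqref{E:approx}.
\end{proof}

\end{document}
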